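# Max-linear programming with integer data: smoothed complexity nearly linear in the number of entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Write $a\oplus b=\max(a,b)$ and $a\otimes b=a+b$. Butkovič and Aminu showed that $f^\top\otimes x$ can be minimized or maximized subject to $A\otimes x\oplus c=B\otimes x\oplus d$ in $O(mn(m+n)K\log K)$ operations, where the matrices are $m\times n$ and all entries are integers in $[-K,K]$. We give an exact deterministic method with the following property. If each constraint entry, given all the others, takes any one value with probability at most $1/\sigma$, then the expected number of operations is $O\big(mn(K/\sigma)\log(2\min(\sigma,mn))\big)$. Thus an arbitrary program perturbed by independent uniform noise of fixed relative size is solved in $O(mn\log(2mn))$ expected operations, however large $K$ is. For $\sigma=1$ we recover the worst-case bound $O(mnK)$ of value iteration. We also improve that worst-case bound for two classes of programs: those whose row differences contain few repetitions and, by a randomized method, those with many more equations than variables and large $K$.

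*Keywords:* max-linear programming; two-sided system; pseudo-polynomial algorithm; smoothed analysis.

## 1. Problem formulation

Suppose that $n$ processors, started at times $x_1,\dots,x_n$, work on $m$ pairs of products. The first product of the $i$th pair is finished at time $\max(a_{i1}+x_1,\dots,a_{in}+x_n,c_i)$ and the second at time $\max(b_{i1}+x_1,\dots,b_{in}+x_n,d_i)$. With $\oplus=\max$ and $\otimes=+$ extended to matrices, all pairs are synchronized exactly when

$$A\otimes x\oplus c=B\otimes x\oplus d. \tag{1}$$

A *max-linear program* (MLP) asks for the minimum or maximum of $f(x)=\max_j(f_j+x_j)$ over the set $S\subseteq\mathbb R^n$ of solutions of (1). To solve it is to return an optimal solution or to report infeasibility or unboundedness.

Throughout, all entries of $A,B,c,d,f$ are integers in $[-K,K]$. The bound $K$ is given, and we take it to be a power of two, which at most doubles it. We count arithmetic operations, comparisons and pointer operations.

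Butkovič & Aminu (2009) solved MLPs in $O(mn(m+n)K\log K)$ operations by bisection on the objective value. Two-sided systems were later shown to be equivalent to mean-payoff games (Akian *et al.*, 2012), and Gaubert *et al.* (2012) treated MLPs as parametric games. Since the entries are finite, the variables need only range over $O(K)$ values, so the value iteration of Brim *et al.* (2011) handles such systems in $O(mnK)$ operations. We regard this bound as known.

In 2026 mean-payoff games were solved in quasi-polynomial time (OpenAI, 2026) and then in strongly polynomial time. Comin (2026) describes the latter development, due to OpenAI. Using work of Hajiaghayi and Mittal, he obtains $O(e+v^{58.70})$ operations for a game with $v$ nodes and $e$ arcs. Polynomial solvability is therefore settled, but with a very high degree. Truffet (2026) announced a direct strongly polynomial method for MLPs. The formalization accompanying OpenAI (2026) records a non-optimal run of his elimination procedure, so we do not compare with it.

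For random games, a polynomial average-case bound was proved by Allamigeon *et al.* (2014). Polynomial smoothed bounds, in the sense of Spielman & Teng (2004), were proved by Loff & Skomra (2024) and Asadi *et al.* (2026). These are the results closest to ours. We know of no earlier nearly linear bound for perturbed MLPs.

Fix $f$ and $\sigma\geqslant1$. We call a random MLP *$\sigma$-spread* if each entry of $A,B,c,d$, conditionally on all the other entries, takes any given value with probability at most $1/\sigma$. A fixed program is $1$-spread. Adding independent uniform noise from $\{0,\dots,\sigma-1\}$ to arbitrary data gives a $\sigma$-spread program.

For a fixed program, let $\lambda\leqslant n$ be the largest number of times that one value occurs in the difference of two rows of $A$, or of two rows of $B$, with distinct indices. Put $\lambda=1$ if $m=1$. We prove the following bounds.

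| Programs | Number of operations | Result |
|---|---|---|
| $\sigma$-spread | $O\big(mn\frac K\sigma\log(2\min(\sigma,mn))\big)$, expected over the data | Theorem 5.1 |
| all | $O\big(mn+(n+m\sqrt{\lambda n})K\big)$ | Theorem 5.2 |
| all | $O\big((mn^2+n^3K)\log(2m)\big)$, expected over the algorithm's choices | Theorem 7.1 |

The first two bounds hold for one deterministic algorithm, which is not told $\sigma$ or $\lambda$. The first is our main result. When $K/\sigma$ is bounded, it is within a logarithmic factor of the number of entries. The second improves $O(mnK)$ by a factor of order $\sqrt n$ when $m=n$ and $\lambda$ is bounded. The third improves it when $m\gg n^2\log m$ and $K\gg n\log m$. We do not improve the worst case when $m$, $n$ and $\lambda$ are all of the same order.

The method imposes a floor on both sides of (1), lowers it, and follows the greatest solution. Over a short range of floors, only nearly tight entries matter. For spread data these form a forest with few additional edges, and the forest can be contracted.

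Several ingredients have precedents. Solutions clipped to a box are used in OpenAI (2026). Halving a time interval while deleting and contracting edges is a technique of Eppstein (1994). The probabilistic argument adapts the threshold idea of Mulmuley *et al.* (1987) and Beier & Vöcking (2006). Section 7 uses the sampling method of Clarkson (1995).

## 2. Max-algebraic prerequisites

Put $M=\{1,\dots,m\}$, $E^1=(A|c)$ and $E^2=(B|d)$. A vector $z\in\mathbb R^{n+1}$ satisfies

$$E^1\otimes z=E^2\otimes z \tag{2}$$

if and only if $(z_1-z_{n+1},\dots,z_n-z_{n+1})\in S$. Adding a constant to all components preserves (2).

For a *cap* $u\in\mathbb Z^{n+1}$ and a *floor* $\ell\in\mathbb Z$, consider the system

$$y_i=(E^1\otimes z)_i\oplus\ell=(E^2\otimes z)_i\oplus\ell\quad(i\in M),\qquad z\leqslant u. \tag{3}$$

LEMMA 2.1 System (3) has a greatest real solution $(y,z)$, and this solution is integer.

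*Proof.* Every sufficiently small $z$ gives a solution. The solutions are bounded above, closed under $\oplus$, and closed under rounding all components up. Hence there is a greatest integer solution, and it dominates every real one. □

We fix

$$\ell_0=5K+1,\qquad T=16K,$$
$$u^{\min}=(-f_1,\dots,-f_n,3K+1),\qquad u^{\max}=(2K+1,\dots,2K+1,0).$$

Both caps have all their components in $[-K,4K]$.

PROPOSITION 2.1 Let $u\in\{u^{\min},u^{\max}\}$ and $\ell=\ell_0-T$. Let $(y,z)$ be the greatest solution of (3), and put $\bar x_j=z_j-z_{n+1}$ for $j\leqslant n$. Then $S\ne\emptyset$ if and only if $y_i>\ell$ for all $i$. In that case the following hold.

(a) Let $u=u^{\min}$. If $c=d$, then $f$ is unbounded below on $S$. Otherwise $\bar x$ is a minimizer.

(b) Let $u=u^{\max}$. If $\max_j\bar x_j=2K+1$, then $f$ is unbounded above on $S$. Otherwise $\bar x$ is a maximizer.

*Proof.* If all $y_i>\ell$, then $z$ solves (2) and $\bar x\in S$. Conversely, a solution of (2) can be translated so that it is at most $u$, with equality in some component. Both sides of each equation are then at least $-2K>\ell$, so all $y_i>\ell$. Note also that every solution $z'\leqslant u$ of (2) gives a solution of (3), and hence $z'\leqslant z$.

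(a) If $c=d$, all sufficiently small $x$ are feasible. Let $c\neq d$ and $x\in S$. Then $z'=(x,0)-f(x)$ solves (2), and $z'_j\leqslant-f_j\leqslant K$ for $j\leqslant n$. If $z'_{n+1}>3K$, the last column would dominate both sides of every equation, giving $c=d$. So $z'\leqslant u$, and therefore $f(x)\geqslant-z_{n+1}$. Finally, $z\leqslant u$ gives $f(\bar x)\leqslant-z_{n+1}$.

(b) If $x\in S$ and $\max_jx_j\geqslant2K+1$, then $c$ and $d$ are strictly dominated in (1). Every translate of $x$ whose largest component is at least $2K+1$ is then feasible. It follows that some $x\in S$ has $(x,0)\leqslant u$, so $z_{n+1}=0$. The claim about unboundedness follows too. If $\max_j\bar x_j<2K+1$, no feasible point has largest component equal to $2K+1$, and so none has a larger one. Thus $x\leqslant\bar x$ for all $x\in S$, and $\bar x$ is optimal because $f$ is isotone. □

## 3. Networks and their basic properties

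A *network* $\mathcal N$ is a bipartite multigraph whose nodes are called *rows* and *columns*. Each edge $e$ has a *side*, 1 or 2, and an integer *slack* $s_e\geqslant0$. Each row has a possibly empty set of *required* sides. An edge is *tight* if its slack is zero. A row is a *source* if it has no tight edge on some required side. The *size* of $\mathcal N$ is its number of nodes and edges.

For an integer $\tau\geqslant0$, a *$\tau$-shift* is a function $p$ from the nodes to $\{0,\dots,\tau\}$ such that

* **(S1)** $s_e(p):=s_e-p_i+p_j\geqslant0$ for every edge $e$ joining a row $i$ to a column $j$;
* **(S2)** every row $i$ with $p_i<\tau$ has, on each required side, an edge with $s_e(p)=0$.

Edges with $s_e(p)=0$ are called *$p$-tight*.

LEMMA 3.1 There is a least $\tau$-shift. Under any $\tau$-shift $p$, a row that is not a source has a $p$-tight edge on each required side.

*Proof.* The constant $\tau$ is a $\tau$-shift. Let $p,p'$ be $\tau$-shifts and put $\bar p=\min(p,p')$. Clearly $\bar p$ satisfies (S1). If, say, $\bar p_i=p_i<\tau$, then every $p$-tight edge at $i$ satisfies $\bar p_i=s_e+p_j\geqslant s_e+\bar p_j\geqslant\bar p_i$. This gives (S2), so a least $\tau$-shift exists.

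The second claim is (S2) if $p_i<\tau$. If $p_i=\tau$, then (S1) forces $p_j=\tau$ along every tight edge at $i$, so these edges are $p$-tight. □

Let $\mathcal N[\tau]$ be the network obtained by replacing each $s_e$ with $s_e(p)$, where $p$ is the least $\tau$-shift. By Lemma 3.1, this creates no new sources.

For an integer cap $u$ with all components at most $4K$, define the network $\mathcal N_0$ as follows. Its rows are $M$ and its columns are $1,\dots,n+1$. Both sides are required in every row. Each entry $w_e=E^k_{ij}$ gives an edge $e$ of side $k$ between $i$ and $j$, with slack $\ell_0-w_e-u_j>0$.

PROPOSITION 3.1 Let $p$ be the least $t$-shift of $\mathcal N_0$. Then $y_i=\ell_0-p_i$, $z_j=u_j-p_j$ is the greatest solution of (3) for $\ell=\ell_0-t$.

*Proof.* Under this substitution $s_e(p)=y_i-w_e-z_j$. So the $t$-shifts correspond to the integer solutions of (3) with $y_i\leqslant\ell_0$ and $z_j\geqslant u_j-t$ for all $i,j$. Every solution meets the first restriction. The greatest solution meets the second, because the constant $t$ is a $t$-shift. □

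LEMMA 3.2 Let $p$ be the least $\tau$-shift of $\mathcal N$ and $p'$ the least $\tau'$-shift of $\mathcal N[\tau]$. Then $p+p'$ is the least $(\tau+\tau')$-shift of $\mathcal N$. In particular, $\mathcal N[\tau][\tau']=\mathcal N[\tau+\tau']$.

*Proof.* The sum satisfies (S1). If $p_i+p'_i<\tau+\tau'$, then either $p'_i<\tau'$, or $p_i<\tau$ and $i$ is not a source of $\mathcal N[\tau]$. By (S2) or Lemma 3.1, respectively, the sum satisfies (S2) at $i$. So the least $(\tau+\tau')$-shift $\bar p$ satisfies $\bar p\leqslant p+p'$.

The function $\min(\bar p,\tau)$ is a $\tau$-shift. Indeed, truncation preserves (S1), and a $\bar p$-tight edge at a row with $\bar p_i<\tau$ has $\bar p_j\leqslant\bar p_i$ and is unaffected. Hence $p\leqslant\bar p$.

Now $\bar p-p$ takes values in $\{0,\dots,\tau'\}$, and $\bar p_i-p_i<\tau'$ implies $\bar p_i<\tau+\tau'$. So $\bar p-p$ is a $\tau'$-shift of $\mathcal N[\tau]$, which gives $p'\leqslant\bar p-p$. □

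An ordering of the nodes *certifies* a shift $p$ if

* every column with $p_j>0$ has a $p$-tight edge to an earlier row, and
* every row with $p_i>0$ has a required side, called *distinguished*, on which all its $p$-tight edges lead to earlier columns.

LEMMA 3.3 A $\tau$-shift $p$ is the least one if and only if some ordering certifies it.

*Proof.* Suppose that $p$ is certified, that $\bar p$ is the least $\tau$-shift, and that $\gamma=\max(p-\bar p)>0$. Take the first node attaining $\gamma$. Its $p$-value is positive.

If it is a column $j$, then a $p$-tight edge to an earlier row $i$ gives $p_i=s_e+p_j$ and $\bar p_i\leqslant s_e+\bar p_j$. So $i$ attains $\gamma$, a contradiction.

If it is a row $i$, then $\bar p_i<\tau$, and its distinguished side has an edge with $\bar p_i=s_e+\bar p_j$. Since $p_i\leqslant s_e+p_j$, we get $p_j-\bar p_j\geqslant\gamma$. Equality must hold, so the edge is $p$-tight. Thus $j$ is an earlier node attaining $\gamma$, again a contradiction.

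Conversely, let $p$ be least. List the nodes with value zero, and then keep appending nodes that meet the condition for being certified. Let $X$ be the set left over. Columns in $X$ have $p$-tight edges only to rows in $X$. Rows in $X$ have, on each required side, a $p$-tight edge to a column in $X$.

Subtract 1 from $p$ on $X$. This lowers only positive slacks, keeps the edges just mentioned tight, and keeps all $p$-tight edges at rows outside $X$ tight. The result is a $\tau$-shift, so $X=\emptyset$. □

COROLLARY 3.1 The least $\tau$-shift can be found

(a) in linear time if $\tau=1$;

(b) in linear time if all edges are tight;

(c) in constant time if the size of the network is bounded.

*Proof.* Let $X$ be the least set of nodes closed under two rules. A column belongs to $X$ if it has a tight edge to a row in $X$. A row belongs to $X$ if, on some required side, all its tight edges lead to $X$. This set is found in linear time by keeping a counter for each side of each row (Dowling & Gallier, 1984).

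The $1$-shifts are exactly the indicator functions of closed sets, which proves (a). In case (b), $\tau$ times the indicator of $X$ is a $\tau$-shift. It is certified by listing first the nodes outside $X$ and then $X$ in order of generation.

For (c), Lemma 3.3 and (S2) show that, in some ordering, each node has value $0$ or $\tau$ or has a $p$-tight edge to an earlier node. The ordering and these choices determine $p$. There are boundedly many candidates, and we take the least one that is a $\tau$-shift. □

## 4. The algorithms

Let $\Gamma(\mathcal N)$ be the graph formed by the nodes and tight edges of $\mathcal N$, together with a new *root* joined to every source. Its *cycle rank* is the number of edges outside a spanning forest. Define

$$q_\Delta(\mathcal N)=|\{e:\ 1\leqslant s_e\leqslant\Delta\}|+\text{cycle rank of }\Gamma(\mathcal N).$$

We show that, for computing a $\Delta$-shift, a network can be reduced to size $O(q_\Delta(\mathcal N))$.

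A *link* is a row that is not a source and has exactly two edges, both tight. Let these lead to columns $j$ and $j'$. By Lemma 3.1, the conditions at a link $i$ say that $p_i\leqslant\min(p_j,p_{j'})$ and that each required side has an edge to a column of value $p_i$.

If both edges are on the same side, a suitable $p_i$ always exists. Otherwise it exists exactly when the column on each required side has a value not exceeding that of the other column. So a link *imposes* none, one or both of the inequalities $p_j\leqslant p_{j'}$ and $p_j\geqslant p_{j'}$, and each of these possibilities is realized by some link. The least admissible $p_i$ is $\min(p_j,p_{j'})$ if $i$ has a required side, and $0$ otherwise.

We use the following rules.

* **(R0)** Delete all edges with slack greater than $\Delta$.
* **(R1)** If a column has only one edge and this edge is tight, delete the column. In the adjacent row, cease to require the side of that edge.
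* **(R2)** If a row is not a source, has only one edge, and this edge is tight, delete the row.
* **(R3)** Suppose that a column $j$ has exactly two edges, leading to two different links whose other edges end in $j_1$ and $j_2$. Delete $j$ and both links. If the links imposed $p_{j_1}\leqslant p_j\leqslant p_{j_2}$, or the reverse chain, or both, insert one link imposing the resulting inequalities between $p_{j_1}$ and $p_{j_2}$.
* **(R4)** Delete every connected component all of whose edges are tight, including isolated nodes.

LEMMA 4.1 Let $\mathcal N'$ arise from $\mathcal N$ by applying (R0), then (R1)–(R3) for as long as possible, and then (R4).

(a) Both the construction of $\mathcal N'$ and the recovery of the least $\Delta$-shift of $\mathcal N$ from that of $\mathcal N'$ take time linear in the size of $\mathcal N$.

(b) $q_\delta(\mathcal N'[\tau])\leqslant q_\delta(\mathcal N[\tau])$ for all $\delta\geqslant0$ and $0\leqslant\tau\leqslant\Delta$.

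(c) The size of $\mathcal N'$ is $O(q_\Delta(\mathcal N'))$.

*Proof.* (a) Let $\tau\leqslant\Delta$. We check that the $\tau$-shifts before and after each rule have the same restrictions to the common nodes. The least shifts then agree there, and the deleted nodes receive their least admissible values.

* In (R0), a deleted edge has $s_e(p)\geqslant s_e-\tau>0$ for every $p$ with values in $[0,\tau]$, so it plays no part.
* In (R1), the least value of the deleted column $j$ is $p_i$, where $i$ is its neighbour. This value supplies a $p$-tight edge on the side concerned.
* In (R2), the least value of the deleted row is that of its neighbour if it has a required side, and $0$ otherwise.
* In (R3), a value $p_j$ exists exactly when every lower bound imposed on it is at most every upper bound. The new link, if there is one, expresses this condition. The least $p_j$ is the largest lower bound, or $0$ if there is none.
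* In (R4), the deleted components are solved by Corollary 3.1(b).

No rule changes whether a remaining row is a source. Each use of (R1)–(R3) takes constant time and reduces the number of nodes. Afterwards we need only re-examine the at most two nodes whose edges changed and, for such a node of degree at most two, its neighbours. The total time is therefore linear.

(b) Consider one rule, and compare the two networks after their least $\tau$-shifts. Common edges have equal slacks. A common row is a source in both or in neither, since edges deleted by (R0) never become tight and an edge deleted by (R1) stays tight. Deleting nodes or edges increases neither term of $q_\delta$.

It remains to treat (R3) with an inserted link. Suppose that $p_{j_1}\leqslant p_j\leqslant p_{j_2}$ was imposed. The slacks along the old path become
$$0,\quad p_j-p_{j_1},\quad 0,\quad p_{j_2}-p_j,$$
where $p_j\in\{p_{j_1},p_{j_2}\}$. Along the new path they become $0$ and $p_{j_2}-p_{j_1}$. So either both paths are entirely tight, or each has exactly one non-tight edge, with the same slack. Links never become sources. Hence $q_\delta$ is unchanged.

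(c) Put $q=q_\Delta(\mathcal N')$. If $q=0$, then $\mathcal N'$ is empty by (R0) and (R4). Let $q\geqslant1$, and let $G$ be the whole of $\mathcal N'$ with the root joined to the sources. Its cycle rank is at most $q$, so $\sum_v(\deg v-2)\leqslant2q$.

By (R1), (R2) and (R4), any node of $G$ of degree less than two, other than the root, is an end of a non-tight edge. There are at most $2q$ such ends. Therefore
$$\sum_{\deg v\geqslant3}(\deg v-2)\leqslant4q+2.$$
So the nodes of degree at least three have total degree $O(q)$. In particular, the number of sources, which is the degree of the root, is $O(q)$.

Call a node *special* if it is the root, a source, an end of a non-tight edge, or of degree at least three. The special nodes have total degree $O(q)$. Every other node has exactly two edges, both tight, and the rows among these nodes are links. By (R4) these nodes form no cycle, so they form $O(q)$ paths attached to special nodes. A path with four nodes would contain a column between two links, and (R3) would apply. Hence each path has at most three nodes. □

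ALGORITHM 4.1 LEASTSHIFT

Input: a network $\mathcal N$ and a power of two $\Delta$.

Output: the least $\Delta$-shift of $\mathcal N$.

1. If $\Delta=1$, apply Corollary 3.1(a) and stop.
2. Construct $\mathcal N'$ as in Lemma 4.1.
3. If $q_\Delta(\mathcal N')\leqslant1$, find the least $\Delta$-shift $\bar p$ of $\mathcal N'$ by Corollary 3.1(c) and go to 5.
4. Put $p:=\mathrm{LEASTSHIFT}(\mathcal N',\Delta/2)$ and use $p$ to form $\mathcal N'[\Delta/2]$. Put $p':=\mathrm{LEASTSHIFT}(\mathcal N'[\Delta/2],\Delta/2)$ and $\bar p:=p+p'$.
5. Recover the least $\Delta$-shift of $\mathcal N$ from $\bar p$.

ALGORITHM 4.2 MAXLINFLOOR

Input: an MLP and the bound $K$.

Output: an integer optimal solution, or a report of infeasibility or unboundedness.

1. Form $\mathcal N_0$ with the cap $u^{\min}$ or $u^{\max}$, as appropriate.
2. Run $\mathrm{LEASTSHIFT}(\mathcal N_0,T)$.
3. Read off the answer from Propositions 3.1 and 2.1.

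Put $Q(t,\Delta)=q_\Delta(\mathcal N_0[t])$ if this number is at least two, and $Q(t,\Delta)=0$ otherwise.

THEOREM 4.1 MAXLINFLOOR is correct, and the number of operations it uses is

$$O\Big(mn+\sum_{\Delta=2,4,8,\dots,T}\ \ \sum_{t=0,\Delta,\dots,T-\Delta}Q(t,\Delta)\Big). \tag{4}$$

*Proof.* Correctness of LEASTSHIFT follows by induction from Corollary 3.1 and Lemmas 3.2 and 4.1. Propositions 2.1 and 3.1 then give correctness of MAXLINFLOOR.

Assign the interval $[0,T]$ to the first call, and the two halves of a call's interval to its two recursive calls. We claim that the call for $[t,t+\Delta]$ receives a network $\mathcal N$ with
$$q_\delta(\mathcal N[\tau])\leqslant q_\delta(\mathcal N_0[t+\tau])\qquad(\delta\geqslant0,\ 0\leqslant\tau\leqslant\Delta).$$
This holds for the first call, and Lemmas 4.1(b) and 3.2 pass it on to both recursive calls. In particular, $q_\Delta(\mathcal N')\leqslant q_\Delta(\mathcal N_0[t])$.

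The work of a call, excluding its recursive calls, is linear in the size of its input. For the first call this is $O(mn)$. Charge the work of every other call to its parent. A parent has $\Delta\geqslant2$ and $q_\Delta(\mathcal N')\geqslant2$, so by Lemma 4.1(c) its charge is $O(Q(t,\Delta))$. □

## 5. The number of operations

LEMMA 5.1 Suppose that the program is $\sigma$-spread. Fix integers $t\geqslant0$ and $\Delta\geqslant2$, and put $\mu=12mn\Delta/\sigma$. Then
$$\mathbb E\,Q(t,\Delta)\leqslant\min(4mn,\ \mu,\ \mu^2).$$

*Proof.* For each realization of the data, let $p$ be the least $t$-shift of $\mathcal N_0$, and fix a certifying ordering. If a row with $p_i>0$ is a source of $\mathcal N_0[t]$, choose a side without $p$-tight edges as its distinguished side. Now *mark*

* for each column with $p_j>0$, one $p$-tight edge to an earlier row;
* for each row with $p_i>0$, one $p$-tight edge on its distinguished side, if there is one.

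Place the root of $\Gamma(\mathcal N_0[t])$ first in the ordering. Among the marked edges and the root edges, each node has at most one edge to an earlier node. These edges therefore form a forest. Hence
$$q_\Delta(\mathcal N_0[t])\leqslant Y,$$
where $Y$ is the number of unmarked edges with $s_e(p)\leqslant\Delta$.

Fix a set $D$ of $h\in\{1,2\}$ edges, and suppose that all of them are counted in $Y$. Delete $D$ from $\mathcal N_0$, and cease to require any side of a row that thereby loses its last $p$-tight edge. Then $p$ is a $t$-shift of the new network. All marked edges survive. Every distinguished side is still required, since it has either a marked edge or no $p$-tight edge to lose. So the same ordering certifies $p$, and by Lemma 3.3 $p$ is the least $t$-shift of the new network.

Now condition on all entries outside $D$. There are at most $2^h$ networks obtainable by deleting $D$ and dropping some of the corresponding requirements. None of them depends on the entries in $D$. Thus, on the event considered, $p$ is one of at most $2^h$ fixed functions. For each of them, the inequalities
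$$0\leqslant\ell_0-w_e-u_j-p_i+p_j\leqslant\Delta\qquad(e\in D)$$
allow at most $(\Delta+1)^h$ choices of $(w_e)_{e\in D}$.

Each choice has conditional probability at most $\sigma^{-h}$. For $h=2$ this follows from the chain rule, because the bound $1/\sigma$ for one entry survives averaging over the other. So all edges of $D$ are counted in $Y$ with probability at most
$$\big(2(\Delta+1)/\sigma\big)^h\leqslant(3\Delta/\sigma)^h.$$

There are $2m(n+1)\leqslant4mn$ edges. Hence $Y\leqslant4mn$, $\mathbb EY\leqslant\mu$ and $\mathbb E\,Y(Y-1)\leqslant\mu^2$. Finally, $Q(t,\Delta)\leqslant\min(Y,Y(Y-1))$. □

THEOREM 5.1 On a $\sigma$-spread MLP with integer entries in $[-K,K]$, the expected number of operations of MAXLINFLOOR is

$$O\Big(mn\,\frac K\sigma\,\log\big(2\min(\sigma,mn)\big)\Big).$$

*Proof.* By Lemma 5.1, the $T/\Delta$ terms of (4) with a given $\Delta$ have total expectation at most
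$$\frac{12mnT}{\sigma}\,\min\Big(\frac{\sigma}{3\Delta},\ 1,\ \frac{12mn\Delta}{\sigma}\Big).$$
Over the powers of two above $\sigma/3$, and over those below $\sigma/(12mn)$, the minima are bounded by geometric series with bounded sums. The number of powers of two $\Delta\geqslant2$ between these limits is $O(\log(2\min(\sigma,mn)))$. Since $T=16K$, the double sum in (4) has the stated order. The term $mn$ is absorbed, because necessarily $\sigma\leqslant2K+1$. □

COROLLARY 5.1 Fix $\varepsilon>0$ and any $f\in\mathbb Z^n\cap[-K,K]^n$. Let the entries of $A,B,c,d$ be independent, each uniform on an arbitrary set of at least $\varepsilon K$ integers in $[-K,K]$. Then the MLP is solved exactly in $O(\varepsilon^{-1}mn\log(2mn))$ expected operations.

*Proof.* The program is $\max(1,\varepsilon K)$-spread. □

Randomness can also be replaced by a condition that can be checked on the given matrices.

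THEOREM 5.2 On every MLP with integer entries in $[-K,K]$, MAXLINFLOOR uses $O(mn+(n+m\sqrt{\lambda n})K)$ operations. In particular, it always uses $O(mnK)$ operations.

*Proof.* The root edges form a forest, so $Q(t,\Delta)$ is at most the number of edges of $\mathcal N_0[t]$ with slack at most $\Delta$. Call these edges *near*. Let $(y,z)$ be the corresponding solution of (3), and let $k_j$ be the number of near edges of side 1 at column $j\leqslant n$.

If rows $i\ne i'$ both have such an edge to $j$, then $a_{ij}-a_{i'j}$ is within $\Delta$ of $y_i-y_{i'}$. For given $i,i'$ this holds for at most $(2\Delta+1)\lambda\leqslant3\Delta\lambda$ columns. Thus $\sum_jk_j(k_j-1)\leqslant3\Delta\lambda m^2$, and the Cauchy–Schwarz inequality gives
$$\sum_jk_j\leqslant n+\sum_j\max(k_j-1,0)\leqslant n+m\sqrt{3\Delta\lambda n}.$$
The same holds on side 2, and column $n+1$ has $2m$ edges. Multiplying by $T/\Delta$ and summing over the powers of two in (4) proves the first claim. The second follows from $\lambda\leqslant n$. □

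## 6. An example

We illustrate the certificate and the quantity $q_\Delta$ on the minimization example of Butkovič & Aminu (2009). Here $f=(3,1,4,-2,0)^\top$ and

$$E^1=\begin{pmatrix}17&12&9&4&9&12\\9&0&7&9&10&15\\19&4&3&7&11&13\end{pmatrix},\qquad E^2=\begin{pmatrix}2&11&8&10&9&12\\11&0&12&20&3&12\\2&13&5&16&4&3\end{pmatrix}.$$

With $K=32$ the cap is $u^{\min}=(-3,-1,-4,2,0,97)$. The vectors $z=(-7,-1,-4,-6,0,-1)$ and $y=(11,14,12)$ solve (3) at the final floor. The slacks on the two sides are

$$\begin{pmatrix}1&0&6&13&2&0\\12&15&11&11&4&0\\0&9&13&11&1&0\end{pmatrix},\qquad\begin{pmatrix}16&1&7&7&2&0\\10&15&6&0&11&3\\17&0&11&2&8&10\end{pmatrix}.$$

A certifying ordering is as follows.

1. Columns 2, 3 and 5, which are at their caps.
2. Row 3, with side 2 distinguished.
3. Columns 1 and 6.
4. Row 1 with side 2 distinguished, and row 2 with side 1 distinguished.
5. Column 4.

So $(y,z)$ is the greatest solution. By Proposition 2.1, $\bar x=(-6,0,-3,-5,1)^\top$ is optimal, with value 1.

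In the final network there are no sources, the eight tight edges have cycle rank two, and six edges have slack 1 or 2. Thus $q_2=8$, although the network has 36 edges.

## 7. A special case: many equations

When $m$ is much larger than $n$, the factor $K$ can be separated from $m$, up to a logarithm, with no randomness in the data. We use the reweighting scheme of Clarkson (1995). That games fit the abstract framework behind such schemes was shown by Halman (2007). The one additional point here is that the current vector only decreases, so all rounds share one descent.

Fix $u$ and $\ell$ as in Proposition 2.1. By *equation $i$* we mean
$$(E^1\otimes z)_i\oplus\ell=(E^2\otimes z)_i\oplus\ell.$$
For $R\subseteq M$ and an integer vector $v\leqslant u$, let $g(R,v)$ be the greatest $z\leqslant v$ satisfying the equations in $R$. We seek $z^*=g(M,u)$.

LEMMA 7.1 There is $R'\subseteq R$ with $|R'|\leqslant n+1$ and $g(R',v)=g(R,v)$.

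*Proof.* Apply Proposition 3.1 to the rows $R$ and the cap $v$, and take a certifying ordering of the least $T$-shift $p$. For each column with $p_j>0$, keep one earlier row joined to it by a $p$-tight edge. Delete all other rows. The restriction of $p$ is a $T$-shift and is still certified, so Lemma 3.3 applies. □

Put $r=6(n+1)^2$. Drawing a uniform random integer from a given range counts as one operation.

ALGORITHM 7.1 MAXLINSAMPLE

Input and output: as for MAXLINFLOOR.

1. If $m<r$, run MAXLINFLOOR and stop. Otherwise put $z:=u$ and $\omega_i:=1$ for $i\in M$.
2. Draw $r$ rows independently, with probabilities proportional to $\omega_i$. Let $R$ be the set drawn.
3. While $z$ violates an equation in $R$, choose a column $j$ attaining the value of the larger side of that equation, and put $z_j:=z_j-1$.
4. Let $V$ be the set of all equations violated by $z$. If $V=\emptyset$, apply Proposition 2.1 and stop.
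5. If $\sum_{i\in V}\omega_i\leqslant\frac1{3(n+1)}\sum_{i\in M}\omega_i$, double $\omega_i$ for all $i\in V$. Go to 2.

THEOREM 7.1 On every MLP with integer entries in $[-K,K]$, MAXLINSAMPLE returns a correct answer after $O((mn^2+n^3K)\log(2m))$ expected operations.

*Proof.* For $m<r$ this follows from Theorem 5.2. Let $m\geqslant r$.

Suppose that Step 3 starts at $v$, and put $\tilde z=g(R,v)$. While $z\geqslant\tilde z$, the chosen term $w_e+z_j$ exceeds the other side of its equation at $z$. That side is at least its value at $\tilde z$, which is at least $w_e+\tilde z_j$. So $z_j>\tilde z_j$, and the decrease preserves $z\geqslant\tilde z$. Step 3 therefore ends at $g(R,v)$. By induction $z\geqslant z^*$ throughout, and the algorithm stops only at $z^*$.

Next we bound the number of rounds. Given the state before Step 2, imagine drawing $r+1$ rows. If the last is violated by the greatest solution for the first $r$, then omitting it changes the greatest solution. By Lemma 7.1, at most $n+1$ of the $r+1$ positions have this property. By symmetry, the expected fraction of the weight in $V$ is at most
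$$\frac{n+1}{r+1}<\frac1{6(n+1)}.$$
By Markov's inequality, a round stops or doubles weights with probability at least $1/2$.

Let $M^*$ be a set given by Lemma 7.1 for $(M,u)$. A non-empty $V$ meets $M^*$, since otherwise $z\leqslant z^*$ and hence $z=z^*$. After $h$ doubling rounds, comparing the largest weight in $M^*$ with the total weight gives
$$2^{h/(n+1)}\leqslant m\,e^{h/(3(n+1))}.$$
Thus $h=O(n\log m)$, and the expected number of rounds is $O(n\log m)$.

In each round, store the terms of each side of each sampled equation in a heap. Sampling, building the heaps and Steps 4 and 5 take $O(mn+r\log m+rn)=O(mn)$ operations, because $m\geqslant r$. One decrease in Step 3, including the search for the next violated equation, takes $O(r\log(2n))$ operations. By Proposition 3.1, $z^*_j\geqslant u_j-T$ for all $j$. So there are at most $(n+1)T$ decreases in the whole run, at a total cost of $O(n^3K\log(2n))$. Adding the cost of the rounds proves the theorem. □
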